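# Stand-off Localization of Multiple Targets with Unknown Decay Profiles using Differential Annihilators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targets must often be located from samples of the field they induce, with no reliable model of how that field decays. This paper considers $K$ targets whose fields add, each with its own arbitrary radial profile. The sum is sampled, with noise and stripe-like clutter, in a fixed window that need not contain any target. We prove that the window determines the position of a target if and only if the field of that target is not a polynomial there. An algorithm based on ridge regression and root finding recovers $K$, and all positions with error of order $n^{-1/2}$, from $n$ random samples. The main result gives the exact dependence on the separation $\Delta$ between targets: order $\Delta^{-(4K-2)}$ samples resolve them, and beyond this threshold the minimax error is of order $n^{-1/2}\Delta^{-(2K-2)}$. The matching lower bound holds even when the profile is known and samples are placed adaptively anywhere in the plane. No smoothness, monotonicity or separability is assumed, and the results hold in every dimension $d\ge2$.

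## I. Introduction

Locating sources from scalar measurements is a basic task in underwater sensing, spectrum monitoring and hazard detection. The attenuation law depends on the medium and is seldom known, so one would like methods that do without it. Choudhary, Kumar, Narayanan and Mitra [1] gave such a method for one target with a separable and unimodal field. Their aim was to localize from samples that are too few to reconstruct the field, and their method zooms in on its peak.

There may, however, be no peak to find. Consider an underwater vehicle that is confined to a small patch and records the total intensity of several emitters outside it. Each emitter has its own attenuation law, and some are so close together that their peaks would merge even in a complete image. The unknowns now include $K$ arbitrary functions, and the data say nothing about these functions near the targets. We show that the targets can still be located, at the same worst-case rate as with a known attenuation law and unrestricted access.

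### A. Contributions and Organization

We prove four results.

1. Any open window determines every target whose signature is not a polynomial on it, and this exception cannot be removed (Theorem 1).
2. A search-free algorithm finds the number of targets and their positions at the rate $n^{-1/2}$ (Theorem 2).
3. A penalized fit locates $\Delta$-separated targets with error $O(n^{-1/2}\Delta^{-(2K-2)})$, uniformly over a class of fields too large to be reconstructed (Theorem 3, the main result).
4. Knowledge of the profile and adaptive sampling cannot improve this rate (Theorem 4).

The rates are sharp in $n$ and $\Delta$. We do not quantify how the constants depend on $K$ or on the window.

Section II states the model and lifts it to a linear problem. Section III gives the estimators and their guarantees. Section IV compares them with a baseline that knows the profile, and Section V concludes. Proofs are in Appendices A–H, and Appendix I treats higher dimensions.

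### B. Related Work

The closest work is that of Chen and Mitra [2], who continue [1] for sums of radial fields. They assume one common decreasing Lipschitz profile, concentrated in the observed area. They prove error bounds for one source and treat two sources of equal power by rotating coordinates. For general $K$ they propose a matrix factorization and leave its justification open. Active peak detection is studied further in [3].

For a *known* kernel, the exponents $2K-2$ and $4K-2$ are familiar from super-resolution [4] and from finite mixtures [5], [6]. Our lower bound is the moment-matching argument of those papers. Local minimax rates for equal-weight sources with a known kernel are found in [7]. Harmonic test functions locate point sources of a known elliptic equation from outside [8]. Blind super-resolution as in [9] allows unknown waveforms from a known low-dimensional subspace. Mixtures of a few shifts of one unknown symmetric density on the line are treated in [10], [11].

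The window is the main difficulty here. If rapidly decaying radial fields were seen on the whole plane, the mean value property would turn their complex moments into weighted power sums of the positions. Neither these moments nor the Fourier transform can be computed from a window.

Theorem 1 is a radial counterpart of the fact that ridge functions in distinct directions are independent modulo polynomials [12]. The different question of when radial functions span a dense subspace is settled in the plane in [13]. Our algorithm follows the annihilating-filter principle of Prony's method [14], with noncommuting differential operators as filters. Lemma 2 uses a lowest-weight argument of the kind standard in representation theory. Lemma 3 borrows the device of dividing by a holomorphic function before applying the Cauchy transform, which underlies the similarity principle for generalized analytic functions [15].

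### C. Notation

We identify the plane with $\mathbb C$ and write $\partial=\partial/\partial z$, $\bar\partial=\partial/\partial\bar z$ and $\Lambda=\partial\bar\partial$. Derivatives are taken in the sense of distributions on the window $\Omega$. For an integer $m\ge0$, we use the Hilbert norm
$$\|f\|_{-m}=\sup\{|\langle f,\varphi\rangle|:\ \varphi\in C_c^\infty(\Omega),\ \|\varphi\|_{H^m}\le1\}.$$
For lists $S=(s_k)$ and $T=(t_k)$ of equal length, $\operatorname{err}(S,T)$ is the minimum of $\max_k|s_k-t_k|$ over all orderings of $T$.

Let $\mathcal W$ be the algebra of operators $E=\sum e_{ijab}\,z^i\bar z^j\partial^a\bar\partial^b$ with finitely many terms, and put $\|E\|=\sum|e_{ijab}|$. The *degree* of $E$ is the largest $i+j+a+b$ that occurs. If the degree is at most $q$ and $\Omega$ is bounded, then
$$\|Ef\|_{-2-q}\le C\|E\|\,\|f\|_{-2}.\tag{1}$$
We say that $E$ has *depth* at least $N$ if every term has $a+b\ge N$. Equivalently, $E$ annihilates all polynomials of degree less than $N$. Positive constants $c,C$ may change from line to line.

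## II. System Model

### A. Target Field Assumptions

The window $\Omega$ is any nonempty, bounded, connected open set. The targets lie at distinct unknown points $S=(s_1,\dots,s_K)$, $K\ge1$, inside or outside $\Omega$. The field on $\Omega$ is
$$H=u_1+\dots+u_K+g,\tag{2}$$
where all terms are real and belong to $L^2(\Omega)$. We assume the following.

- **(A1)** $u_k(z)=h_k(|z-s_k|)$ for an unknown profile $h_k$.
- **(A2)** No $u_k$ agrees almost everywhere on $\Omega$ with a polynomial in the two coordinates.
- **(A3)** The clutter $g$ is annihilated by a product of $r$ directional derivatives. The number $r\ge0$ is known and the directions are not.

Admissible profiles include Gaussians, exponentials and discontinuous functions. They also include the non-separable inverse square law discussed in [1], when the target is at positive distance from $\Omega$. The separable but non-radial examples of [1] are not covered. Assumption (A3) allows a sum of $r$ stripe patterns with arbitrary orientations and cross-sections, or a polynomial trend of degree less than $r$.

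We observe $y_i=H(z_i)+\xi_i$ for $1\le i\le n$. The points $z_i$ are uniform on $\Omega$, the $\xi_i$ have mean zero and variance at most $\sigma^2$, and all these variables are independent. The data are summarized by the unbiased estimate
$$\widehat H=\frac{|\Omega|}{n}\sum_{i=1}^n y_i\,\delta_{z_i}.$$

### B. Lifted Formulation

Define
$$J=z\partial-\bar z\bar\partial,\qquad J_s=J-s\partial+\bar s\bar\partial .$$
Up to a constant factor, $J_s$ is the angular derivative about $s$. We have
$$J_s\partial=\partial(J_s-1),\qquad J_s\bar\partial=\bar\partial(J_s+1).\tag{3}$$
A *signature at $s$* is a real $u\in L^2(\Omega)$ with $J_su=0$. By (A1), a small rotation of a test function about $s_k$ does not change its integral against $u_k$. Hence $u_k$ is a signature at $s_k$, and this is our only use of (A1).

Every directional derivative is a multiple of $\partial-\nu\bar\partial$ with $|\nu|=1$. We call a product $P$ of such factors a *clutter operator*. Thus (A3) reads $Pg=0$ for some $P$ with $r$ factors.

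We repeatedly use the following fact.

**(F)** If $u\in L^2(\Omega)$ is real and $\partial^Nu=0$ on $\Omega$ with at most one point removed, then $u$ is a polynomial of degree at most $2N-2$.

Indeed, conjugation gives $\bar\partial^Nu=0$, so all derivatives of order $2N-1$ vanish on a connected open set of full measure in $\Omega$.

For a trial number of targets $k\ge1$, put $N_k=k(k+1)/2+r(k+1)$. Let $\mathbf c=(c_{abj})$ be a complex vector indexed by nonnegative integers with $j\le k$ and $a+b+j\le N_k$. We attach to it an operator and a polynomial:
$$L_{\mathbf c}=\sum c_{abj}\,\partial^a\bar\partial^bJ^j,\qquad \pi_{\mathbf c}(s)=\sum_{j=0}^k c_{N_k-j,0,j}\,s^j .$$

**Lemma 1.** *Assume (A1)–(A3).*

*(a) For $k=K$ there is a vector $\mathbf c$ with $L_{\mathbf c}H=0$ and $\pi_{\mathbf c}(s)=\prod_l(s-s_l)$.*

*(b) For every $k$, if $L_{\mathbf c}H=0$, then $\pi_{\mathbf c}(s_l)=0$ for all $l$.*

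*Proof:* Appendix E. ∎

The equation $L_{\mathbf c}H=0$ is linear in finitely many unknowns, and the profiles are not among them.

## III. Sampling and Reconstruction Approach

### A. The Annihilator Algorithm

Fix $\varphi_1,\varphi_2,\ldots\in C_c^\infty(\Omega)$ such that only the zero distribution vanishes on all of them, scaled so that $\|\varphi_i\|_{C^i}\le1/i$. Mollifiers with rational centers and radii will do.

> **Algorithm 1: Localization by differential annihilation**
>
> **Inputs:** The samples and the clutter order $r$.
>
> **Output:** A number $\widehat K$ and a list of positions $\widehat S$.
>
> **Steps:** For $k=1,2,\dots,n$:
>
> **(S1)** Form the matrix $\widehat{\mathbf A}$ with entries $\langle\partial^a\bar\partial^bJ^j\widehat H,\varphi_i\rangle$. Its rows are indexed by $i\le\lceil\log n\rceil$ and its columns by $(a,b,j)$.
>
> **(S2)** Minimize $\Phi(\mathbf c)=\|\widehat{\mathbf A}\mathbf c\|_2^2+\|\mathbf c\|_2^2/n$ subject to $c_{N_k-k,0,k}=1$.
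>
> **(S3)** If the minimum is at most $n^{-1/2}$, or if $k=n$, return $k$ and the roots of $\pi_{\mathbf c}$.

### B. Correctness and Resolution-Accuracy Trade-off

We first describe what a window determines.

**Theorem 1.** *Let two fields of the form (2) satisfy (A1) and (A3), with any numbers of targets, and let them agree on $\Omega$. Then every target of the first field whose signature is not a polynomial is also a target of the second, and its two signatures differ by a polynomial. Conversely, a polynomial signature is a finite sum of signatures at other points.*

*Proof:* Appendix A. ∎

**Theorem 2.** *For every field satisfying (A1)–(A3), Algorithm 1 returns $\widehat K=K$ with probability tending to one, and $\operatorname{err}(S,\widehat S)=O_{\mathbb P}(n^{-1/2})$.*

*Proof:* Appendix B. ∎

To obtain the optimal dependence on separation we use a second estimator. It is given $K$, $r$ and a radius $R$ with $|s_k|\le R$ for all $k$. A *candidate* is a sum $H'=\sum_{k=1}^Ku_k'+g'$, where $u_k'$ is a signature at a point $t_k$ with $|t_k|\le R$, and $g'\in L^2(\Omega)$ satisfies (A3). The $t_k$ may coincide. Let $\widehat T$ list the positions of a candidate that minimizes
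$$\|\widehat H-H'\|_{-2}^2+\frac1n\sum_k\|u_k'\|_{L^2}^2\tag{4}$$
to within $1/n$. Choosing from a countable dense set of candidates makes $\widehat T$ measurable.

**Theorem 3.** *For every $K$ and $r$ there is an integer $N_*$ with the following property. Given $R,B,\tau>0$ and $0<\Delta\le1$, let $\mathcal F(\Delta)$ consist of the fields (2) that satisfy (A1), (A3) and:*

1. *$|s_k|\le R$, and $|s_k-s_l|\ge\Delta$ for $k\ne l$;*
2. *$\|u_k\|_{L^2}\le B$ and $\|g\|_{L^2}\le B$;*
3. *$\|u_k-f\|_{-2}\ge\tau$ for every polynomial $f$ of degree at most $N_*$.*

*Then the following hold for every $H\in\mathcal F(\Delta)$.*

*(a) Let $H'$ be a candidate with $\|u_k'\|_{L^2}\le B'$ for all $k$, and put $\varepsilon=\max_k\min_l|s_k-t_l|$. Then*
$$\|H-H'\|_{-2}\ \ge\ c\,\Delta^{2K-2}\min\{\Delta,\varepsilon\}.\tag{5}$$

*(b) Let $0<\gamma<1$. If $n\ge C\Delta^{-(4K-2)}$, then with probability at least $1-\gamma$,*
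$$\operatorname{err}(S,\widehat T)\ \le\ \frac{C}{\sqrt n\,\Delta^{2K-2}}.\tag{6}$$

*The constants depend only on $K,r,\Omega,R,B,\tau$, together with $B'$ in (a) and $\sigma,\gamma$ in (b).*

*Proof:* Appendix C. ∎

Three remarks are in order.

1. Every signature satisfying (A2) meets condition 3 for some $\tau>0$.
2. The estimator does not know $\Delta$, $B$, $\tau$ or $\sigma$, and the targets may be arranged in any way.
3. Around a member satisfying conditions 2 and 3 with slack, $\mathcal F(\Delta)$ contains an infinite-dimensional $L^2$ ball of radial perturbations. Under Gaussian noise, Fano's inequality therefore rules out uniformly consistent $L^2$ reconstruction of the field. Localization succeeds where reconstruction is impossible.

The next three lemmas carry the proof. The plan is to build an operator that keeps one target, removes the other $2K-1$ true and candidate targets, and amplifies errors as little as possible.

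Write $E\equiv_sG$ if $E-G\in\mathcal WJ_s$. Such operators agree on every signature at $s$. Let $\mathcal A\subset\mathcal W$ be the unital algebra generated by $\partial,\bar\partial,J$. An element of $\mathcal A$ has *order* at most $q$ if it is a linear combination of products of at most $q$ generators. A *site* is a point $s$ or a clutter operator $P$, and we put
$$\Gamma_M(s)=\prod_{i=-M}^M(J_s-i),\qquad\Gamma_M(P)=P^{M+1}.$$
For a site $x$, a vector $w$ in any left $\mathcal A$-module, and $L\in\mathcal A$ of order at most $q$,
$$\Gamma_M(x)w=0\ \Longrightarrow\ \Gamma_{M+q}(x)Lw=0.\tag{7}$$
It suffices to check this on generators. For a point, split $w$ into eigenvectors of $J_s$ and use (3) and $J=J_s+s\partial-\bar s\bar\partial$. For clutter, $[J,P]$ has constant coefficients, so $P^{M+2}J=(JP-(M+2)[J,P])P^{M+1}$.

In Lemmas 2 and 4, all points lie in a fixed disc and $P$ has at most $2r$ factors. Exponents and degree bounds depend only on $r$ and the stated integers. Constants may also depend on the disc.

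**Lemma 2.** *Given integers $m\ge1$ and $M\ge0$, there are integers $N,\kappa\ge1$ with the following property. Let $0<\rho\le1$. Let $\mathcal S\neq\emptyset$ and $\mathcal T$ be sets of at most $m$ points, with $|s-t|\ge\rho$ for all $s\in\mathcal S$ and $t\in\mathcal T$. Let $P$ be a clutter operator.*

*(a) There is $F\in\mathcal A$ of bounded order, with $\|F\|\le C\rho^{-\kappa}$, such that*
$$F-\partial^N\in\mathcal A\Gamma_M(s)\quad(s\in\mathcal S),\qquad F\in\mathcal A\Gamma_M(x)\quad(x\in\mathcal T\cup\{P\}).$$

*(b) If $G\in\mathcal W$ has bounded degree and depth at least $2N$, there is $G'\in\mathcal WP$ of bounded degree, with $\|G'\|\le C\rho^{-\kappa}\|G\|$, such that $G'\equiv_sG$ on $\mathcal S$ and $G'\equiv_t0$ on $\mathcal T$.*

*Proof:* Appendix F. ∎

The exponent $\kappa$ is far from optimal, but the bound does not depend on distances within $\mathcal S$ or within $\mathcal T$. The sharp exponent comes from the next lemma. It extends a Prony polynomial to a formal solution $\sum_j\lambda^jv_j$ of $\Lambda v=\lambda v$ that still vanishes at its roots.

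**Lemma 3.** *Let $k\ge0$, let $0<|t_l|\le\eta\le1$ for $1\le l\le k$, and put $p(s)=\prod_l(s-t_l)$. There are polynomials $v_j$ in $(s,\bar s)$, of degree at most $k+2j$, such that $v_0=p$ and*
$$\partial\bar\partial v_j=v_{j-1},\qquad v_j(0)=v_j(t_1)=\dots=v_j(t_k)=0\qquad(j\ge1).$$
*The coefficient of $s^a\bar s^b$ in $v_j$ has modulus at most $C_{k,j}\,\eta^{k+2j-a-b}$.*

*Proof:* Appendix G. ∎

**Lemma 4.** *Given integers $m,\alpha\ge1$, there is an integer $N$ with the following property. Let $0<\Delta\le1$, let $x_0,\dots,x_{m'}$ with $m'\le m$ have pairwise distances at least $\Delta^\alpha$, and let $P$ be a clutter operator. Then there is $E\in\mathcal WP$ of bounded degree such that*
$$E\equiv_{x_0}(z-x_0)^N\partial^N,\qquad E\equiv_{x_l}0\quad(l\ge1),\qquad\|E\|\le\frac{C}{\prod_{l\ge1}\min\{|x_0-x_l|,\Delta\}}.$$

*Proof:* Appendix H. ∎

Within a cluster of size $\Delta$, this is the cost of ordinary Lagrange interpolation, although each point now carries an unknown function.

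### C. Complexity Computations

Round $k$ of Algorithm 1 has $O(k^3(k+r)^2)$ unknowns. Each column of $\widehat{\mathbf A}$ takes $O(n\log n)$ evaluations of differentiated test functions. The rest is one ridge regression and the roots of one polynomial, with no search over positions or clutter directions.

Problem (4) is quadratic once the positions and clutter directions are fixed, but it is nonconvex in those $2K+r$ real parameters. We do not claim that Algorithm 1 attains the dependence on $\Delta$ in (6).

## IV. Baseline: Known Profile and Active Sampling

Let $\mathcal G(\Delta)$ consist of the clutter-free fields $\sum_{k=1}^K\beta_ke^{-|z-s_k|^2}$, with $\beta_k\in[1,2]$ and positions satisfying condition 1 of Theorem 3. Each term satisfies all the assumptions of [1]. A Gaussian is not a polynomial on any open set. By compactness, $\mathcal G(\Delta)\subset\mathcal F(\Delta)$ for all $\Delta$, once $B$ is large enough and $\tau$ small enough.

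**Theorem 4.** *Let the noise be $\mathcal N(0,\sigma^2)$ and let $\Delta\le\min\{1,R/(2K+1)\}$. Consider any procedure that takes $n$ samples, adaptively and anywhere in the plane, and returns $K$ positions $T$. For some field in $\mathcal G(\Delta)$, with probability at least $3/8$,*
$$\operatorname{err}(S,T)\ \ge\ c_K\min\Big\{\Delta,\ \frac{\sigma}{\sqrt n\,\Delta^{2K-2}}\Big\}.$$

*Proof:* Appendix D. ∎

Thus (6) is optimal, and order $\Delta^{-(4K-2)}$ samples are necessary to locate the targets to within a small fixed fraction of their separation.

## V. Conclusions

Radial symmetry alone allows any fixed number of targets to be located from any window, and polynomial signatures are the only obstruction. The worst-case error has the same order in $n$ and $\Delta$ as with a known profile, no clutter and unrestricted adaptive sampling. The dependence on the size and range of the window remains open. So does the question of whether a search-free method attains (6).

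## Appendix A: Proof of Theorem 1

Subtract the two fields and merge signatures at common points. This gives $\sum_lw_l+(g-g')=0$, where the $w_l$ are signatures at distinct points. The product of the two clutter operators annihilates $g-g'$. Apply the operator of Lemma 2(a), with one point in $\mathcal S$ and the others in $\mathcal T$. It yields $\partial^Nw_l=0$, so each $w_l$ is a polynomial by (F). This proves the first assertion.

For the converse, translate the center to $0$. Since $J(z^a\bar z^b)=(a-b)z^a\bar z^b$, a polynomial signature equals $f(|z|^2)$ for a real polynomial $f$, say of degree $q$. For real $a$, the function
$$f(|z-a|^2-a^2)=f(|z|^2-2a\operatorname{Re}z)$$
is a signature at $a$, and is a polynomial of degree at most $q$ in $a$. Lagrange interpolation expresses its value at $a=0$ through its values at any $q+1$ distinct nonzero real points. ∎

## Appendix B: Proof of Theorem 2

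Fix $k\le K$. Let $\mathbf A=\mathbb E\widehat{\mathbf A}$, so that $(\mathbf A\mathbf c)_i=\langle L_{\mathbf c}H,\varphi_i\rangle$. Each entry in row $i$ of $\widehat{\mathbf A}$ has variance at most $C\|\varphi_i\|_{C^{N_k}}^2/n$. These bounds are summable in $i$, so $e_n=\|\widehat{\mathbf A}-\mathbf A\|_F=O_{\mathbb P}(n^{-1/2})$.

As $n$ grows, the kernels of $\mathbf A$ form a decreasing sequence of finite-dimensional spaces with intersection $\{\mathbf c:L_{\mathbf c}H=0\}$. Hence a fixed finite set of rows already has this kernel. By Lemma 1(b), the linear forms $\pi_{\mathbf c}(s_l)$ are linear combinations of those rows. For all large $n$ and all $\mathbf c$, therefore,
$$\max_l|\pi_{\mathbf c}(s_l)|\le C\|\mathbf A\mathbf c\|_2\le C(1+\sqrt n\,e_n)\sqrt{\Phi(\mathbf c)}.\tag{8}$$

Suppose $k<K$. For feasible $\mathbf c$, the polynomial $\pi_{\mathbf c}$ is monic of degree $k$, so its divided difference at $s_1,\dots,s_{k+1}$ equals $1$. The left side of (8) is then bounded below by a positive constant. Hence $\min\Phi>n^{-1/2}$ with probability tending to one.

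Suppose $k=K$. The vector from Lemma 1(a) gives $\min\Phi\le C(e_n^2+1/n)=O_{\mathbb P}(1/n)$, so the algorithm stops here with probability tending to one. At the minimizer, $\pi_{\mathbf c}(s)-\prod_l(s-s_l)$ has degree less than $K$. By (8), its values at the $K$ points $s_l$ are $O_{\mathbb P}(n^{-1/2})$, and hence so are its coefficients. Simple roots are locally Lipschitz functions of the coefficients, which completes the proof. ∎

## Appendix C: Proof of Theorem 3

Take $N$ from Lemma 4 with $m=2K-1$ and $\alpha=2K$, and set $N_*=2N-2$. Put $D_s=(z-s)^N\partial^N$. Let $q\ge2N$ bound the degrees in that lemma, and write $\|\cdot\|_*=\|\cdot\|_{-2-q}$.

*Visibility.* There is $c_0>0$ such that
$$\|D_su\|_*\ge c_0\tag{9}$$
whenever $|s|\le R$ and $u$ is a signature at $s$ satisfying conditions 2 and 3. Otherwise, take a sequence along which the left side tends to zero. Along a subsequence, the centers converge to some $s$ and the signatures converge weakly in $L^2$ to a signature $u$ at $s$. By Rellich's theorem they converge in $\|\cdot\|_{-2}$. So $u$ satisfies condition 3, while $D_su=0$ by (1). This contradicts (F).

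*Dependence on the center.* Let $\mathcal W_q$ be the space of operators of degree at most $q$. Give $\mathcal W_q/(\mathcal W_q\cap\mathcal WJ)$ the quotient norm $|\cdot|$. For $E\in\mathcal W_q$, substitute $(z+s,\bar z+\bar s)$ for $(z,\bar z)$, and let $Q_E(s)$ be the class of the result. The substitution sends $J_s$ to $J$ and $D_s$ to $D_0$. Thus $E\equiv_s0$ means $Q_E(s)=0$, and $E\equiv_sD_s$ means $Q_E(s)=[D_0]$.

The map $Q_E$ is a polynomial in $(s,\bar s)$. Its first and second derivatives are $O(\|E\|)$ on $|s|\le R+1$. For a signature $u$ at $s$ and a scalar $\theta$, choose a representative of $Q_E(s)-\theta[D_0]$ of least norm and substitute back. By (1),
$$\|Eu-\theta D_su\|_*\le C\,\big|Q_E(s)-\theta[D_0]\big|\,\|u\|_{L^2}.\tag{10}$$

*Proof of (a).* Put $\delta=\|H-H'\|_{-2}$ and $\rho=\Delta^{2K}$. Let $P$ be the product of the clutter operators of $g$ and $g'$. We may assume that $\varepsilon>0$ and that the maximum defining it is attained at $s_1$.

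We may also assume $\Delta\le\Delta_0$ for a small constant $\Delta_0\le1/8$. For larger $\Delta$, use $\mathcal F(\Delta)\subset\mathcal F(\Delta_0)$ and reduce $c$. In particular, $\rho\le\Delta/8$.

*Case 1: $\varepsilon\ge\Delta/4$.* The points $s_2,\dots,s_K,t_1,\dots,t_K$ are all at distance at least $\Delta/4$ from $s_1$. Choose a maximal $\rho$-separated subset of them, and apply Lemma 4 to this subset with $x_0=s_1$. This gives $E$ with $\|E\|\le C\Delta^{1-2K}$.

Each of the $2K-1$ points is within $\rho$ of a zero of $Q_E$, so $|Q_E|\le C\|E\|\rho$ there. Also $E(g-g')=0$ and $Eu_1=D_{s_1}u_1$. Apply $E$ to $H-H'$ and use (1), (9) and (10):
$$c_0\le C\|E\|(\delta+\rho)\le C\Delta^{1-2K}\delta+C\Delta .$$
For small $\Delta_0$ this gives $\delta\ge c\Delta^{2K-1}$.

*Case 2: $\varepsilon<\Delta/4$.* The $K$ discs of radius $\Delta/4$ about the $s_k$ are disjoint, and each contains some $t_l$. So each contains exactly one. Relabel so that $|s_k-t_k|\le|s_1-t_1|=\varepsilon$ for all $k$.

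If $|s_k-t_k|\ge\rho$, put $s_k'=s_k$. Otherwise choose $s_k'$ at distance $\rho$ from $t_k$, with $s_k$ on the segment $[t_k,s_k']$. The $2K$ points $s_k',t_k$ are $\rho$-separated, and those with different indices are at least $\Delta/2$ apart. Lemma 4 with $x_0=s_1'$ gives $E$ with $EH'=0$, $Eg=0$ and
$$\|E\|\le\frac{C\Delta^{2-2K}}{\max\{\varepsilon,\rho\}}.$$

Put $\theta=\varepsilon/\max\{\varepsilon,\rho\}$. We claim that
$$\big|Q_E(s_1)-\theta[D_0]\big|\le C\|E\|\varepsilon\rho,\qquad|Q_E(s_k)|\le C\|E\|\varepsilon\rho\quad(k\ge2).$$
If $s_k'=s_k$, the corresponding left side is zero. Otherwise, interpolate $Q_E$ linearly between $t_k$ and $s_k'$. The interpolant at $s_k$ is $\theta[D_0]$ for $k=1$ and zero for $k\ge2$. The interpolation error is at most $C\|E\|\,|s_k-t_k|\,|s_k-s_k'|$, which proves the claim.

Applying $E$ to $H-H'$ now gives $\theta c_0\le C\|E\|(\delta+\varepsilon\rho)$. Hence
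$$\varepsilon\Delta^{2K-2}\le C(\delta+\varepsilon\Delta^{2K}).$$
For small $\Delta_0$ the last term is absorbed by the left side. This proves (5).

*Proof of (b).* By Sobolev embedding, point masses have uniformly bounded $\|\cdot\|_{-2}$ norm. Since $\widehat H$ is an average of independent Hilbert-space variables, $\mathbb E\|\widehat H-H\|_{-2}^2\le C/n$. So $\|\widehat H-H\|_{-2}^2\le C/(n\gamma)$ with probability at least $1-\gamma$.

The true field is a candidate. On this event, the chosen candidate therefore has objective at most $C_1/n$, for a constant $C_1$. It follows that $\|u_k'\|_{L^2}\le\sqrt{C_1}$ and $\|H-H'\|_{-2}\le C/\sqrt n$. Part (a) gives
$$\min\{\Delta,\varepsilon\}\le Cn^{-1/2}\Delta^{2-2K}.$$
The right side is less than $\Delta/4$ when $n\Delta^{4K-2}$ exceeds a large constant. Then $\varepsilon<\Delta/4$, and the relabeling in Case 2 shows that $\operatorname{err}(S,\widehat T)=\varepsilon$. ∎

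## Appendix D: Proof of Theorem 4

Consider the moment map $(\beta,a)\mapsto(\sum_k\beta_ka_k^i)_{i=0}^{2K-1}$ on $\mathbb R^{2K}$, near $\beta_k=3/2$, $a_k=2k$. Its Jacobian is invertible by Hermite interpolation. So there is a smooth curve $(\beta(\theta),a(\theta))$, $0\le\theta\le\theta_0$, starting at this point, along which the moments of order at most $2K-2$ are constant and the last moment has derivative $1$.

We have $a'(0)\ne0$. Otherwise the first $K$ moments would force $\beta'(0)=0$, and the last moment would have derivative zero. After decreasing $\theta_0$, we may assume
$$\beta_k(\theta)\in[1,2],\qquad c\theta\le\max_k|a_k(\theta)-2k|\le1/4 .$$
Let $H_\theta\in\mathcal G(\Delta)$ have amplitudes $\beta_k(\theta)$ and positions $\Delta a_k(\theta)$. The positions of $H_\theta$ and $H_0$ are at matching distance at least $c\theta\Delta$.

With $f_z(a)=e^{-|z-\Delta a|^2}$, we have
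$$\frac{d}{d\theta}H_\theta(z)=\sum_k\big(\beta_k'f_z(a_k)+\beta_ka_k'f_z'(a_k)\big).$$
This functional of $f_z$ vanishes on polynomials of degree at most $2K-2$. The corresponding Taylor remainder of $f_z$ has $C^1[0,2K+1]$ norm at most $C\Delta^{2K-1}$, uniformly in $z$. Hence $\sup_z|H_\theta-H_0|\le C\theta\Delta^{2K-1}$.

By the chain rule, the Kullback–Leibler divergence between the two laws of the transcript is at most $Cn\theta^2\Delta^{4K-2}/\sigma^2$. Take $\theta=\min\{\theta_0,\,c\sigma n^{-1/2}\Delta^{1-2K}\}$, with $c$ so small that this divergence is at most $1/8$. By Pinsker's inequality the total variation distance is at most $1/4$. Under one of the two fields, the error is therefore at least half their matching distance with probability at least $3/8$. ∎

## Appendix E: Proof of Lemma 1

(a) Define constant-coefficient operators by $q_0(s)=1$ and
$$q_{j+1}(s)=(s\partial-\bar s\bar\partial)\,q_j(s)+[J,q_j(s)].$$
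Then $J^ju=q_j(s)u$ for every signature $u$ at $s$. The operator $q_j(s)$ has degree at most $j$, and its coefficient of $\partial^j$ is $s^j$.

Form a square matrix with rows $j=0,\dots,K$ whose first $K$ columns are $(q_j(s_k))_j$. These entries commute. Let $C_j$ be the cofactors of the last column, and put $W=\sum_jC_jJ^j$. Then $Wu_k=\sum_jC_jq_j(s_k)u_k=0$, because a determinant with a repeated column vanishes.

The degree of $C_j$ is at most $K(K+1)/2-j$. The coefficient of that power of $\partial$ is the corresponding cofactor of the Vandermonde matrix $(s_k^j)$. These coefficients, multiplied by $s^j$ and summed, give $V\prod_k(s-s_k)$, where $V=\prod_{k<l}(s_l-s_k)\ne0$.

Take $L_{\mathbf c}=V^{-1}P^{K+1}W$. The coefficient of $\partial^r$ in $P$ is $1$, so $\pi_{\mathbf c}(s)=\prod_k(s-s_k)$. By (7), $P^{K+1}J^jg=0$ for $j\le K$. Hence $L_{\mathbf c}H=0$.

(b) Apply Lemma 2(a) with $M=N_k$ and $\mathcal S=\{s_l\}$, placing the other targets in $\mathcal T$. By (7),
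$$0=FL_{\mathbf c}H=\partial^NL_{\mathbf c}u_l .$$
Substitute $J=J_{s_l}+s_l\partial-\bar s_l\bar\partial$ and split the right side into eigenvectors of $J_{s_l}$ using (3). The component with the lowest possible eigenvalue, $-N-N_k$, is $\pi_{\mathbf c}(s_l)\,\partial^{N+N_k}u_l$. It must vanish. By (A2) and (F), $\pi_{\mathbf c}(s_l)=0$. ∎

## Appendix F: Proof of Lemma 2

*Two sites.* Let the first site be a point, translated to $0$. Translation preserves $\mathcal A$ and changes norms by bounded factors. Let the second site $x$ be a point $t$ or a clutter operator $\prod_i(\partial-\nu_i\bar\partial)$. Treat $t,\bar t$, or the $\nu_i$, as independent central indeterminates, and let $\mathcal A'$ be $\mathcal A$ with these adjoined. Then
$$\Gamma_M(x)=(\lambda\partial)^e+\big(\text{terms }\partial^a\bar\partial^bJ^j\text{ with }b-a>-e\big).$$
For a point, $\lambda=-t$ and $e=2M+1$. For clutter, $\lambda=1$ and $e$ is $M+1$ times the number of factors.

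Let $w$ be the class of $1$ in the left module $\mathcal A'/(\mathcal A'\Gamma_M(0)+\mathcal A'\Gamma_M(x))$. Since $\Gamma_M(0)w=0$, we can write $w=\sum_{|i|\le M}w_i$ with $Jw_i=iw_i$. By (3), the component of the equation $\Gamma_M(x)w=0$ with eigenvalue $i-e$ reads
$$(\lambda\partial)^ew_i+\sum_{i'<i}q_{ii'}(\partial,\bar\partial)\,w_{i'}=0,$$
where the $q_{ii'}$ commute with $\partial$. Induction on $i$ gives $(\lambda\partial)^{e(i+M+1)}w_i=0$. With $N=e(2M+1)$ we obtain $(\lambda\partial)^Nw=0$, that is,
$$(\lambda\partial)^N=X\Gamma_M(0)+Y\Gamma_M(x)\qquad\text{for some }X,Y\in\mathcal A'.$$
Now give the indeterminates their values and put $F=\lambda^{-N}Y\Gamma_M(x)$. It has both required memberships. Since $Y$ is polynomial in bounded parameters, $\|F\|\le C\rho^{-N}$.

*Several sites.* In any left $\mathcal A$-module, let $V_M(x)$ denote the kernel of $\Gamma_M(x)$. Say that $F$ separates $(\mathcal X,\mathcal Y)$ at level $M$, with exponent $N$, if in every module it equals $\partial^N$ on $V_M(x)$ for $x\in\mathcal X$ and vanishes on $V_M(y)$ for $y\in\mathcal Y$. The modules $\mathcal A/\mathcal A\Gamma_M(x)$ show that this is equivalent to the memberships in (a).

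We induct on $|\mathcal X|+|\mathcal Y|$, for all $M$ at once, with at most one clutter site in total. Replacing $F$ by $\partial^N-F$ exchanges the two sets. So, beyond the case of two sites, we may assume that $\mathcal Y=\mathcal Y_1\cup\mathcal Y_2$ with both parts smaller.

Let $F_1$ separate $(\mathcal X,\mathcal Y_1)$ at level $M$, and let $q$ bound both its order and its exponent. Let $F_2$ separate $(\mathcal X,\mathcal Y_2)$ at level $M+q$. By (7), $F_2F_1$ separates $(\mathcal X,\mathcal Y)$ at level $M$, and the exponents add.

The construction uses a bounded number of two-site operators, each for a pair on opposite sides. This gives the bound $C\rho^{-\kappa}$. Left multiplication by a power of $\partial$ makes $N$ the same in all cases, and (a) follows.

*Part (b).* Every term of $G$ contains $\partial^N$ or $\bar\partial^N$. So $G=G_1\partial^N+G_2\bar\partial^N$ with $\|G_1\|+\|G_2\|=\|G\|$. Complex conjugation of operators sends $J_s$ to $-J_s$, and sends $P$ to a scalar multiple of $P$. Hence $G'=G_1F+G_2\bar F$ has the required properties. ∎

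## Appendix G: Proof of Lemma 3

It suffices to treat $\eta=1$. If $\tilde v_j$ are the polynomials for the points $t_l/\eta$, then $v_j(s)=\eta^{k+2j}\tilde v_j(s/\eta)$ are as required.

Let $\mathbb D=\{|s|<3\}$. For a polynomial $f$ in $(s,\bar s)$, let $[f]$ be the least constant such that $|f|\le[f]\,|p|$ on $\mathbb D$. If $[f]<\infty$, then $f$ vanishes at every $t_l$. Since $|p|\le4^k$ on $\mathbb D$, its coefficients are $O([f])$. Here and below, constants depend only on $k$ and the degree.

*Claim.* If $\deg f\le q$, $q\ge k$ and $[f]<\infty$, there is a polynomial $f_1$ of degree at most $q+1$ with $\bar\partial f_1=f$ and $[f_1]\le C[f]$.

We use the Cauchy transform [15, Ch. I]. For bounded measurable $\psi$ on $\mathbb D$, the function $\mathcal C\psi(s)=\pi^{-1}\int_{\mathbb D}\psi(y)(s-y)^{-1}\,dA(y)$ is continuous and satisfies $\bar\partial\mathcal C\psi=\psi$ on $\mathbb D$. Direct integration gives $|\mathcal C\psi|\le12\sup|\psi|$ there. So $w=p\,\mathcal C(f/p)$ satisfies
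$$\bar\partial w=f,\qquad|w|\le12[f]\,|p|.$$

Let $f_0$ be the termwise antiderivative of $f$ in $\bar s$. Then $w-f_0$ is holomorphic and $O([f])$ on $\mathbb D$. Its Hermite interpolant at the roots of $p$ is
$$I(s)=\frac1{2\pi\mathrm i}\oint_{|y|=2}\frac{(w-f_0)(y)}{p(y)}\,\frac{p(y)-p(s)}{y-s}\,dy .$$
This is a polynomial of degree less than $k$. Its coefficients are $O([f])$, because $|p|\ge1$ for $|y|\ge2$.

The quotient $\chi=(w-f_0-I)/p$ is holomorphic on $\mathbb D$. It is $O([f])$ for $2\le|s|<3$, and hence on all of $\mathbb D$ by the maximum principle. The polynomial $f_1=f_0+I=w-p\chi$ proves the claim.

Since $[\bar f]=[f]$, the claim also holds with $\partial$ in place of $\bar\partial$. Starting from $v_0=p$, apply both versions to solve $\partial\bar\partial v_j=v_{j-1}$ with $\deg v_j\le k+2j$ and $[v_j]\le C[v_{j-1}]$. At each step, subtract $(v_j(0)/p(0))\,p$. This preserves the equation, makes $v_j(0)=0$, and at most doubles $[v_j]$. ∎

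## Appendix H: Proof of Lemma 4

Translate so that $x_0=0$. Let $N'$ and $\kappa$ be the integers from Lemma 2 for $m+1$ points at level $0$. Set
$$\eta=\Delta^{1/\kappa},\qquad M=\max\{2N',\alpha\kappa^2\},\qquad N=m+2M+2N',\qquad D=z^N\partial^N .$$
All operators below have bounded degree.

*Step 1: near and far points.* Divide $\{0<|s|\le\eta\}$ into $m+1$ annuli of equal width. One of them contains no $x_l$. Call the points it encloses, including $0$, *near*, and call the others *far*. The two groups are at least $\eta/(m+1)$ apart. Let $t_1,\dots,t_k$ be the nonzero near points, and take $p$ and $v_j$ from Lemma 3.

Write $v_j=\sum v_{j,a,b}\,s^a\bar s^b/(a!\,b!)$, with $v_j=0$ for $j<0$. The differential equations say that $v_{j,a+1,b+1}=v_{j-1,a,b}$. Put $\gamma_{j,i}=v_{j,0,i}$ for $i\ge0$ and $\gamma_{j,i}=v_{j,-i,0}$ for $i<0$. Then
$$v_{j,a,b}=\gamma_{j-\min(a,b),\,b-a}.\tag{11}$$
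We have $|\gamma_{j,i}|\le C_{k,j}$, and $\gamma_{j,i}=0$ unless $j\ge0$ and $|i|\le k+2j$. Moreover $\gamma_{0,0}=p(0)$, and $\gamma_{j,0}=0$ for $j\ge1$.

*Step 2: an operator of bounded norm.* For $|i|\le N$, let $\Pi_i$ be the Lagrange polynomial equal to $1$ at $i$ and to $0$ at the other integers in $[-N,N]$. Put $\Theta_i=z^N\partial^{N+i}$ for $i\le0$ and $\Theta_i=\bar z^N\bar\partial^{N-i}$ for $i>0$. Define
$$G=\sum_{0\le j<M}\ \sum_{|i|\le k+2j}(-1)^i\gamma_{j,i}\,\Theta_i\Lambda^j\,\Pi_i(J).$$
Then $\|G\|\le C$. Its depth is at least $2N'$, because $N-|i|\ge2N'$ and $J$ does not raise the degree of a polynomial. Since $\Pi_i(J)\equiv_0\Pi_i(0)$,
$$G\equiv_0p(0)D.\tag{12}$$

The operators $z^N\partial^N$ and $\bar z^N\bar\partial^N$ are the same polynomial evaluated at $z\partial$ and at $\bar z\bar\partial$. These two arguments commute and differ by $J$, so $\bar z^N\bar\partial^N\equiv_0D$. By (3), $\Lambda$ commutes with $J$, and $\Pi_i(J)\partial^a\bar\partial^b=\partial^a\bar\partial^b\,\Pi_i(J+b-a)$. It follows that, for $a+b<M$,
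$$\Theta_i\Lambda^j\Pi_i(J)\,\partial^a\bar\partial^b\equiv_0\begin{cases}D\Lambda^{j+\min(a,b)},&b-a=i,\\0,&\text{otherwise.}\end{cases}\tag{13}$$

*Step 3: $G$ almost vanishes at the other near points.* Fix $t=t_l$. Put $T=t\partial+\bar t\bar\partial$ and $T'=t\partial-\bar t\bar\partial$. Define the truncated translations
$$U_\pm=\sum_{0\le i<M}\frac{(\pm T)^i}{i!}.$$
Expanding $U_-$ and using (13) gives $GU_-=Y+XJ$, where
$$Y=\sum_{0\le j<M}\ \sum_{a+b<M}\gamma_{j,b-a}\,\frac{t^a\bar t^{\,b}}{a!\,b!}\,D\Lambda^{j+\min(a,b)}.$$
Here $\|X\|\le C$, since $X$ is a combination of finitely many fixed operators with bounded coefficients.

By (11), the coefficient of $D\Lambda^q$ in $Y$ is a partial sum of the monomials of $v_q(t)$. The full sum is zero, and by Lemma 3 each monomial is $O(\eta^{k+2q})$. A nonzero monomial is omitted only if $q\ge M$ or $M\le a+b\le k+2q$. In both cases it is $O(\eta^M)$. Only $q<2M$ occurs in $Y$, so $\|Y\|\le C\eta^M$.

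Next, $[J,T]=-T'$ and $J\equiv_tT'$. Therefore $JT^i\equiv_t(T^i-iT^{i-1})T'$. The sum over $i$ telescopes:
$$JU_+\equiv_t\frac{T^{M-1}T'}{(M-1)!}.$$
From $G=G(1-U_-U_+)+(Y+XJ)U_+$ we obtain $G\equiv_{t_l}Z_l$, where
$$Z_l=G(1-U_-U_+)+YU_++\frac{XT^{M-1}T'}{(M-1)!}.$$
The operator $1-U_-U_+$ is a fixed polynomial in $T$ divisible by $T^M$. Since $|t|\le\eta$ and $M\ge2N'$, each of the three terms has depth at least $2N'$ and norm $O(\eta^M)$. In particular,
$$\|Z_l\|\le C\eta^M\le C\Delta^{\alpha\kappa}.$$

*Step 4: exact cancellation.* Apply Lemma 2(b) to $Z_l$, with $\mathcal S=\{t_l\}$, all other points in $\mathcal T$, and $\rho=\Delta^\alpha$. The resulting operator satisfies $\|Z_l'\|\le C$.

Apply Lemma 2(b) to $G$, with the near points in $\mathcal S$ and the far points in $\mathcal T$. If there are no far points, take $\rho=1$, so that $\|G'\|\le C$. Otherwise take $\rho=\eta/(m+1)$, so that $\|G'\|\le C/\Delta$. Put
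$$E=\frac1{p(0)}\Big(G'-\sum_{l=1}^kZ_l'\Big).$$
Then $E\in\mathcal WP$, and $E\equiv_0D$ by (12). At $t_l$ we have $p(0)E\equiv_{t_l}G-Z_l\equiv_{t_l}0$. At a far point every term is congruent to zero.

Finally, $|p(0)|\ge\prod_{l\le k}\min\{|t_l|,\Delta\}$. The extra factor $1/\Delta$ occurs only if there is a far point, and each far point contributes at least $1/\Delta$ to the claimed bound. ∎

## Appendix I: Relaxing the Planar Assumption

Let $\Omega\subset\mathbb R^d$ with $d\ge3$. A signature at $s$ is now a real $L^2$ function annihilated by all generators of rotations about $s$. Let the clutter be a sum of $r$ square-integrable functions, each depending on one linear form. Use $\|\cdot\|_{-d}$ in place of $\|\cdot\|_{-2}$, so that point masses still have bounded norm.

**Corollary 1.** *Theorems 1–4 hold in $\mathbb R^d$, with constants that may depend on $d$. For Theorem 2, draw a uniformly random orthonormal basis, run Algorithm 1 in each plane $(e_1,e_j)$, and match the outputs by the order of their first coordinates.*

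*Proof:* Fix a two-dimensional subspace with complex coordinate $z$, and let the operators of $\mathcal W$ act in this coordinate. A signature at $s$ is annihilated by $J_{z(s)}$. Each clutter term is constant along some direction of the subspace, so a planar clutter operator annihilates $g$. Lemmas 2–4 concern only operators and polynomials, and are unchanged.

Fact (F) is replaced as follows. Suppose that a signature $u$ at $s$ satisfies $\partial^Nu=0$ on $\Omega'=\Omega\setminus\{z=z(s)\}$. This set is connected, since the removed set has codimension two. Consider the homogeneous constant-coefficient operators of degree $N$ that annihilate $u$ on $\Omega'$. They form a finite-dimensional space closed under commutators with the rotation generators about $s$, and hence invariant under $SO(d)$. The space therefore contains $\partial^N$ and $\bar\partial^N$ for every plane. All directional derivatives of order $2N-1$ vanish, so $u$ is a polynomial of degree at most $2N-2$.

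For Theorem 1, choose a plane on which all positions have distinct projections. The converse is unchanged, since a rotation-invariant polynomial is a polynomial in the squared distance. For Theorem 2, the first coordinates of the targets are almost surely distinct. Lemma 1 and Appendix B then apply in each plane, and the matching is correct with probability tending to one.

For Theorem 3(a), choose a plane whose projection preserves all distances among the $2K$ points $s_k,t_k$ up to a factor $c(K,d)>0$. A random plane does so with positive probability, by a union bound. Apply Appendix C to the projected points, with $c(K,d)\Delta$ in place of $\Delta$. The compactness argument for (9) now also ranges over the choice of plane, so the constants are uniform. Part (b) follows as before.

The proof of Theorem 4 uses targets on a line and needs no change. ∎
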